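\documentclass[12pt]{article}
\usepackage{a4,amsmath,amsthm,amssymb,natbib,enumitem}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\cip}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\ind}[3]{#1 \cip #2 \mid #3}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\mQ}{\mathbb Q}
\newcommand{\mR}{\mathbb R}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\one}{\mathbf 1}

\title{The Separoid Closure of Extended Conditional Independence}
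\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This paper asks what is forced on us when extended conditional
  independence and variation independence are made to share the
  separoid calculus.  Call a statement about a model \emph{derivable}
  if, after adding variables and regimes so that the regime space is a
  product of finitely many factors, it follows by the separoid axioms
  from true extended conditional independences and the variation
  independence of the factors.  On general measurable spaces, we show
  that a statement is derivable if and only if it holds in the weaker,
  pairwise, sense of Constantinou and Dawid.  If all stochastic
  variables must be standard Borel, the equivalence persists under a
  condition on the laws of the conditioning variable, met by every
  family of piecewise smooth laws on $\mR^d$.  Some such condition is
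  needed: we exhibit a pairwise statement with no derivation through
  standard Borel variables, in any such enlargement of its model.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many arguments in Statistics can be reduced to a few formal rules for
conditional independence \citep{daw79}, known as the axioms of a
\emph{separoid} \citep{daw01}.  The rules hold for stochastic
independence of random variables, and for variation independence of
non-stochastic variables such as parameters and regime indicators.
\citet{cd15}, henceforth CD, sought to unite these two cases in a
theory of \emph{extended conditional independence}.\footnote{Our
  numbering of their results follows the arXiv version of December
  2015.}  For a regime indicator $\Sigma$, their relation
$\ind{X}{\Sigma}{Z}$ asks for one version of each conditional
expectation $\mE\{h(X)\mid Z\}$ that serves in all regimes at once.

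When the regime space is discrete, CD obtain the separoid calculus by
placing a prior on it.  In general they obtain a part of it.  For
statements with non-stochastic variables on both sides (their
Theorem~7.1), the non-stochastic variables must jointly determine the
regime, and none may be discarded.  CD also introduce a weaker,
\emph{pairwise}, relation, which compares two regimes at a time and so
inherits the good behaviour of the discrete case.

The weakening can be drastic.  Let $T$ be a dose and $Y$ a response.
Suppose that $T$ has a density in the observational regime, and that
each other regime fixes a dose.  The property $\ind{Y}{\Sigma}{T}$,
known as ignorability, says that there is no confounding.  Its pairwise
form says nothing, because any two of the laws of $T$ are mutually
singular.  One would therefore like a relation that supports the whole
calculus and is stronger than the pairwise one.

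Any such relation must accept whatever the axioms deduce from true
extended and variation independences, including deductions that pass
through additional variables and regimes.  We call these consequences
\emph{derivable}; Definition~\ref{def:derivable} makes this precise,
allowing as variation premisses only the independence of the
coordinates of a product regime space.  We prove three results.
\begin{enumerate}[label=(\roman*)]
\item On general measurable spaces, the derivable statements are
  exactly the pairwise ones (Theorem~\ref{thm:general}).  In this
  setting the pairwise relation cannot be strengthened at all.
\item The same holds with standard Borel variables throughout, if the
  laws of the conditioning variable form a \emph{tame} family
  (Theorem~\ref{thm:tame}).  Families of piecewise smooth laws on
  $\mR^d$ are tame.
\item For general families of standard Borel variables it fails.  One
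  pairwise statement, which separates Lebesgue measure from all
  singular laws, has no derivation through standard Borel variables
  (Theorem~\ref{thm:none}).
\end{enumerate}

Pairwise sufficiency goes back to \citet{hs49}, who showed that it
coincides with sufficiency for dominated families.  Without domination,
even sufficiency under every prior need not give sufficiency
\citep{br82}.  \citet{bur61} found a $\sigma$-algebra that contains a
sufficient one but is not itself sufficient, so on general spaces it is
classical that the axioms can lead to some false conclusions.  On
standard Borel spaces, \citet{for21} proves left and right forms of all
the axioms but symmetry, for a kernel-based variant of CD's relation.
The treatment of regime indicators as if they were independent appears
in proofs of \citet{daw21}, and \citet{rr23} point out that this
``fictitious'' independence lies outside the framework of extended
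conditional independence.  Our concern is the full extent of what such
reasoning can prove, which these works do not determine.

We proceed as follows.  Section~\ref{sec:sep} defines derivations and
collects some tools.  Sections~\ref{sec:pairwise}, \ref{sec:standard}
and~\ref{sec:none} prove (i), (ii) and (iii).  Section~\ref{sec:app}
returns to the two causal examples of CD, and Section~\ref{sec:disc}
comments on the scope of the results.  Three measure-theoretic proofs
are deferred to the Appendix.

\section{Separoids and derivations}
\label{sec:sep}

A \emph{model} is a family $\{\mP_\sigma:\sigma\in\cS\}$ of probability
measures on a measurable space $\Omega$.  A \emph{stochastic variable}
is a measurable map from $\Omega$ to any measurable space.  It is
\emph{standard} if that space is standard Borel, so that it can be
coded as a real variable.  A \emph{decision variable} is any function
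on $\cS$; its level sets are its \emph{fibres}.  We write $\Sigma$ for
the identity on $\cS$, and call $\Theta,\Phi$ \emph{complementary} if
together they determine $\Sigma$.

\begin{definition}[CD, Definitions 3.2 and 6.1]
  Let $\Theta,\Phi$ be complementary.  The extended conditional
  independence $\ind{X}{(Y,\Theta)}{(Z,\Phi)}$ is \emph{true} if, for
  each bounded measurable real $h$ and each fibre of $\Phi$, some
  measurable $w$ satisfies
  \[
    \mE_\sigma\{h(X)\mid Y,Z\}=w(Z)\quad\text{a.s. }[\mP_\sigma]
  \]
  for all $\sigma$ in that fibre.  It \emph{holds pairwise} if such a
  $w$ can be found for any two regimes, possibly equal, in the same
  fibre.
\end{definition}

Replacing $\Theta$ by $\Sigma$ makes no difference to either property.
When $Y$ is absent, a fibre with only one element imposes no condition.
We shall use this fact repeatedly.

Consider now all pairs consisting of a stochastic and a decision
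variable, either of which may be constant.  Write
$(W,\Lambda)\preceq(Y,\Theta)$ if $W$ is a measurable function of $Y$
and $\Lambda$ is a function of $\Theta$.  We identify equivalent pairs.
The join of $x$ and $y$ is their concatenation, written $(x,y)$.  A
\emph{statement} is a formal expression $\ind{x}{y}{z}$, and a
\emph{separoid} is a collection of statements closed under the
following rules.
\begin{itemize}
\item[P1.] From $\ind{x}{y}{z}$ infer $\ind{y}{x}{z}$.
\item[P2.] Infer $\ind{x}{y}{y}$.
\item[P3.] From $\ind{x}{y}{z}$ infer $\ind{x}{w}{z}$, for
  $w\preceq y$.
\item[P4.] From $\ind{x}{y}{z}$ infer $\ind{x}{y}{(z,w)}$, for
  $w\preceq y$.
\item[P5.] From $\ind{x}{y}{z}$ and $\ind{x}{w}{(y,z)}$ infer
  $\ind{x}{(y,w)}{z}$.
\end{itemize}
A \emph{derivation} is a finite list of statements, each either a
premiss or inferred from earlier ones.  By P2, P3 and P5, any part of
the third term can be added to the second.  By P1, P5 and P3 we have the
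\emph{elimination rule}:
\begin{equation}
  \label{eq:elim}
  \text{from }\ind{x}{y}{(z,m)}\text{ and }\ind{m}{y}{z}
  \text{ infer }\ind{x}{y}{z}.
\end{equation}

\subsection{Derivable statements}

A \emph{product enlargement} of a model is a second model
$\{\mP'_s:s\in\cS'\}$ on a space $\Omega'$, where
$\cS'=\cS_1\times\cdots\times\cS_r$, together with a measurable map
$\Omega'\to\Omega$ and an injection $\iota:\cS\to\cS'$ such that
$\mP'_{\iota(\sigma)}$ has image $\mP_\sigma$ for every $\sigma$.  The
old stochastic variables are regarded as defined on $\Omega'$, and
$\Sigma'$ is the identity on $\cS'$.  Given $\Phi$, let $\Phi'$ take
the value $\Phi(\sigma)$ at $\iota(\sigma)$, and a separate new value
at each regime outside $\iota(\cS)$.  The \emph{lift} of
\begin{equation}
  \label{eq:target}
  \ind{X}{(Y,\Sigma)}{(Z,\Phi)}
\end{equation}
is $\ind{X}{(Y,\Sigma')}{(Z,\Phi')}$.  It says exactly what
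\eqref{eq:target} says about the old regimes, and compares no new
regime with any other.

\begin{definition}[Derivability]
  \label{def:derivable}
  Statement \eqref{eq:target} is \emph{derivable} if, in some product
  enlargement, its lift has a derivation whose premisses are
  \begin{enumerate}[label=(\roman*)]
  \item extended conditional independences that are true in the
    enlargement, and
  \item statements $K\cip L$, where $K$ and $L$ are disjoint groups of
    coordinates of $\cS'$.
  \end{enumerate}
  The derivation is \emph{standard} if every stochastic variable in it
  is standard.
\end{definition}

Premisses of type (ii) are true as variation independences, since all
combinations of values of $K$ and $L$ occur.  No meaning is assigned to
the intermediate statements.  Our results thus do not depend on how one
defines independence with decision variables in the left-most term.

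\subsection{Three lemmas}

The first lemma is the Bayesian argument of CD (Theorem~4.4).  A
\emph{box} is a product $\cR\subseteq\cS'$ of finite nonempty sets.
Let $\mP_\cR$ be the law on $\Omega'\times\cR$ obtained from the
uniform prior on $\cR$.

\begin{lemma}
  \label{lem:box}
  For any box $\cR$, every statement in a derivation as in
  Definition~\ref{def:derivable} holds as a stochastic conditional
  independence under $\mP_\cR$.
\end{lemma}

\begin{proof}
  On $\{\Sigma'=s\}$, conditional expectation given $(Y,Z,\Sigma')$ is
  conditional expectation given $(Y,Z)$ in regime $s$.  For a premiss
  of type (i), the common versions on the finitely many fibres meeting
  $\cR$ therefore combine into a version that depends only on the third
  term.  Premisses of type (ii) hold because the prior is a product.
  Finally, stochastic conditional independence satisfies P1--P5.
\end{proof}

For the next lemma, think of two parties who know $a$ and $b$
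respectively, and exchange messages $m_1,\ldots,m_n$.  If each can then
specify the law of $x$, the calculus concludes that the messages alone
specify it.  The first half of the proof is a form of the rectangle
property of communication protocols \citep{kn97}.

\begin{lemma}
  \label{lem:exchange}
  Put $u_0=u$ and $u_i=(u,m_1,\ldots,m_i)$.  Then
  $\ind{x}{(a,b)}{u_n}$ follows by P1--P5 from:
  \begin{enumerate}[label=(\roman*)]
  \item $\ind{a}{b}{u}$;
  \item for each $i\le n$, either $\ind{m_i}{b}{(u_{i-1},a)}$ or
    $\ind{m_i}{a}{(u_{i-1},b)}$;
  \item both $\ind{x}{b}{(u_n,a)}$ and $\ind{x}{a}{(u_n,b)}$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Suppose $\ind{a}{b}{u_{i-1}}$ and, say, the first alternative in
  (ii).  Then P1 and P5 give $\ind{b}{(a,m_i)}{u_{i-1}}$, and P4, P3
  and P1 give $\ind{a}{b}{u_i}$.  By induction, $\ind{a}{b}{u_n}$.
  Rule \eqref{eq:elim} now removes $b$ from $\ind{x}{a}{(u_n,b)}$,
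  leaving $\ind{x}{a}{u_n}$.  Combine this with
  $\ind{x}{b}{(u_n,a)}$ by P5.
\end{proof}

From now on $\mu_\sigma$ is the law of $Z$ in regime $\sigma$.  For
$k,\theta$ in one fibre of $\Phi$, use the Lebesgue decomposition to
fix a measurable set $N_{k\theta}$ such that
\[
  \mu_\theta(N_{k\theta})=0,\qquad
  \mu_k\ll\mu_\theta\text{ off }N_{k\theta},\qquad
  N_{\theta\theta}=\emptyset .
\]

\begin{lemma}
  \label{lem:overlap}
  Suppose \eqref{eq:target} holds pairwise.  Fix a bounded measurable
  $h$, and versions $f_\sigma(Z)$ of $\mE_\sigma\{h(X)\mid Z\}$.  If
  $\Phi(k)=\Phi(\theta)$, then $f_k=f_\theta$ $\mu_k$-almost everywhere
  off $N_{k\theta}$.
\end{lemma}

\begin{proof}
  A common version $w$ for the pair equals $f_k$ a.e.\ $[\mu_k]$.  It
  equals $f_\theta$ a.e.\ $[\mu_\theta]$, and hence a.e.\ $[\mu_k]$ off
  $N_{k\theta}$.
\end{proof}

\section{Pairwise conditional independence}
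\label{sec:pairwise}

\begin{theorem}
  \label{thm:general}
  In any model, and for any stochastic variables $X,Y,Z$, statement
  \eqref{eq:target} is derivable if and only if it holds pairwise.
\end{theorem}

In the construction, two parties each have a regime in mind.  The first
generates $Z$.  They then find out whether $Z$ lies where their regimes
overlap, using messages that are constant whenever the two regimes
coincide.

\begin{proof}
  $\Rightarrow$.  Let $\Phi(\sigma)=\Phi(\tau)$, and take a box $\cR$
  containing $\iota(\sigma)$ and $\iota(\tau)$.  By
  Lemma~\ref{lem:box}, $\mE_\cR\{h(X)\mid Y,Z,\Sigma'\}$ has a version
  $w(Z,\Phi')$.  Both regimes have positive prior mass, so
  $w(\cdot,\Phi(\sigma))$ is a common version for $\sigma$ and $\tau$.

  \smallskip\noindent
  $\Leftarrow$.  When $\Phi(k)\ne\Phi(\theta)$, let $N_{k\theta}$ be
  the whole range space of $Z$.  Take $\cS'=\cS\times\cS$, with
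  coordinates $K,\Theta$, and $\iota(\sigma)=(\sigma,\sigma)$.  Take
  $\Omega'=\Omega\times\{0,1\}^{\cS}\times\{0,1\}$, with the product
  $\sigma$-algebra and coordinates $(\omega,M,D)$.  Let
  $\mP'_{(k,\theta)}$ be the image of $\mP_k$ under the measurable map
  that keeps $\omega$ and sets
  \[
    M_j=\one\{Z\notin N_{j\theta}\}\quad(j\in\cS),\qquad D=M_k .
  \]
  Let $X^\circ$ equal $X$ if $D=1$, and a new symbol $\dagger$
  otherwise.

  The law of $Z$ depends only on $k$.  The map producing $M$ from $Z$
  depends only on $\theta$, and the map producing $D$ from $M$ only on
  $k$.  Thus the statements
  \[
    \ind{Z}{\Theta}{K},\qquad \ind{M}{K}{(Z,\Theta)},\qquad
    \ind{D}{\Theta}{(Z,M,K)}
  \]
  are true.  In regime $(k,\theta)$, the pair $(M,D)$ is produced from
  $Z$ alone.  By Lemma~\ref{lem:overlap}, almost surely,
  \begin{equation}
    \label{eq:two}
    \begin{split}
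      \mE\{h(X^\circ)\mid Z,M,D\}&=Df_k(Z)+(1-D)h(\dagger)\\
      &=Df_\theta(Z)+(1-D)h(\dagger).
    \end{split}
  \end{equation}
  So $\ind{X^\circ}{\Theta}{(Z,M,D,K)}$ and
  $\ind{X^\circ}{K}{(Z,M,D,\Theta)}$ are also true.  With the premiss
  $K\cip\Theta$, Lemma~\ref{lem:exchange} derives
  $\ind{X^\circ}{\Sigma'}{(Z,M,D)}$, and P4 gives
  \begin{equation}
    \label{eq:almost}
    \ind{X^\circ}{\Sigma'}{(Z,M,D,\Phi')}.
  \end{equation}

  In regime $(\sigma,\sigma)$ we have $D=1$ and, for each $j$,
  $M_j=\one\{\Phi(j)=\Phi(\sigma)\}$ almost surely.  A measurable real
  function of $(M,D)$ involves only countably many coordinates, so it
  is almost surely a constant determined by $\Phi(\sigma)$.  The fibres
  of $\Phi'$ outside $\iota(\cS)$ are singletons.  Hence the first two
  of the statements
  \begin{equation}
    \label{eq:finish}
    \ind{(M,D)}{\Sigma'}{(Z,\Phi')},\quad
    \ind{X}{\Sigma'}{(X^\circ,Z,\Phi')},\quad
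    \ind{X}{Y}{(Z,\Sigma')}
  \end{equation}
  are true.  So is the third, because $\omega$ always has one of the
  laws $\mP_k$, under which $X$ and $Y$ are independent given $Z$.
  Apply \eqref{eq:elim} to \eqref{eq:almost} and the first statement to
  get $\ind{X^\circ}{\Sigma'}{(Z,\Phi')}$.  Apply it again with the
  second to get $\ind{X}{\Sigma'}{(Z,\Phi')}$.  By P5, the third now
  yields the lift of \eqref{eq:target}.
\end{proof}

\begin{corollary}
  \label{cor:forced}
  Suppose that every model is assigned a separoid containing its true
  extended conditional independences and variation independences.
  Suppose also that a statement \eqref{eq:target} is accepted in a
  model whenever its lift is accepted in a product enlargement.  Then
  every statement that holds pairwise is accepted.
\end{corollary}

\begin{remark}
  If the laws of $Z$ in each fibre are dominated by a $\sigma$-finite
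  measure, every derivable statement \eqref{eq:target} is true, even
  when the auxiliary variables are undominated.  Indeed, as in
  \citet{hs49}, some mixture $\mu=\sum_n2^{-n}\mu_{\sigma_n}$ dominates
  the fibre.  Put $w=f_{\sigma_n}$ wherever $n$ is the first index with
  $d\mu_{\sigma_n}/d\mu>0$.  By Lemma~\ref{lem:overlap}, $w$ is a
  common version.
\end{remark}

\section{Standard variables}
\label{sec:standard}

When $\cS$ is uncountable, the message $M$ above is not standard.  It
is natural to hope that excluding such variables, which disposes of
Burkholder's example, would also dispose of
Theorem~\ref{thm:general}.  For a wide class of models it does not.

\subsection{Tame families}

\begin{definition}[Tame family]
  A family $\{\mu_\sigma\}$ of laws on a standard Borel space is
  \emph{tame} if, for every $\theta$, there are finite
  $\sigma$-algebras $\cG_1,\cG_2,\ldots$ of Borel sets with this
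  property: for every $k$ we can choose $G_n\in\cG_n$ such that
  \[
    \mu_\theta(G_n)\le1/n\qquad\text{and}\qquad
    \mu_k(N_{k\theta}\setminus G_n)\to0 .
  \]
\end{definition}

The choice of $N_{k\theta}$ is immaterial, since the restriction of
$\mu_k$ to it is always the singular part of $\mu_k$.  For a single $k$
such a sequence always exists.  Tameness asks that one sequence of
resolutions $\cG_n$ should serve for all $k$.

A \emph{patch} of dimension $j$ is a bi-Lipschitz image of $[0,1]^j$ in
$\mR^d$; for $j=0$ it is a point.  Call a law \emph{piecewise smooth}
if it is a countable sum of measures, each having a density with
respect to Hausdorff measure $\cH^j$ on a patch of dimension $j$.  The
dimension may vary between terms, and the densities need only be
measurable.  Examples are discrete laws, laws with a density on $\mR^d$
or on a $C^1$ submanifold, all Gaussian laws on $\mR^d$, and countable
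mixtures of these.

\begin{proposition}
  \label{prop:smooth}
  Every family of piecewise smooth laws on $\mR^d$ is tame.
\end{proposition}

\begin{proof}
  See Appendix~\ref{app}.
\end{proof}

Tameness allows us to extract from $Z$ two pieces of data that are
independent under $\mu_\theta$, each of which reveals singularity on its
own.  Let $\cU=[0,1]^{\mathbb N}$, with product Lebesgue measure $\nu$.

\begin{lemma}
  \label{lem:split}
  Let $\{\mu_\sigma\}$ be tame.  There are Markov kernels $\rho_\theta$
  from the range space of $Z$ to $\cU\times\cU$, and $\nu$-null Borel
  sets $H_{k\theta}\subseteq\cU$, such that:
  \begin{enumerate}[label=(\roman*)]
  \item $\int\rho_\theta(z,\cdot)\,\mu_\theta(dz)=\nu\otimes\nu$;
  \item $\rho_\theta(z,H_{k\theta}\times H_{k\theta})=1$ for
    $\mu_k$-almost every $z\in N_{k\theta}$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  See Appendix~\ref{app}.
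\end{proof}

\subsection{Standard derivations}

\begin{theorem}
  \label{thm:tame}
  Let $X,Y,Z$ be standard, and suppose that the laws of $Z$ in each
  fibre of $\Phi$ form a tame family.  Then \eqref{eq:target} has a
  standard derivation if and only if it holds pairwise.
\end{theorem}

\begin{proof}
  Necessity is part of Theorem~\ref{thm:general}.  For sufficiency,
  first let $\Phi$ be constant.  We replace $M$ by an exchange with a
  third party.

  \smallskip\noindent\emph{The enlargement.}
  Let $\widetilde\mP_{k\theta}$ be the law of $(\omega,U,V)$ when
  $\omega\sim\mP_k$ and, given $\omega$,
  $(U,V)\sim\rho_\theta(Z,\cdot)$.  By Lemma~\ref{lem:split}(i), the law
  of $(U,V)$ on the event $\{Z\notin N_{k\theta}\}$ is absolutely
  continuous with respect to $\nu\otimes\nu$.  Together with part (ii),
  this gives
  \begin{equation}
    \label{eq:same}
    \one\{U\in H_{k\theta}\}=\one\{V\in H_{k\theta}\}
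    =\one\{Z\in N_{k\theta}\}\quad\text{a.s. }[\widetilde\mP_{k\theta}].
  \end{equation}
  We can therefore choose a conditional distribution
  $q_{k\theta}(u,\cdot)$ of $V$ given $U=u$ with
  \begin{equation}
    \label{eq:ac}
    q_{k\theta}(u,\cdot)\ll\nu\quad\text{for every }u\notin H_{k\theta}.
  \end{equation}
  For such $u$, normalise the section of the joint density, or take
  $\nu$ if it cannot be normalised.

  Take $\cS'=\cS^3$, with coordinates $K,L,\Theta$, and
  $\iota(\sigma)=(\sigma,\sigma,\sigma)$.  Take
  $\Omega'=\Omega\times\cU^2\times\{0,1\}^2$, with coordinates
  $(\omega,U,V,F,D)$.  In regime $(k,k,\theta)$, let
  $(\omega,U,V)\sim\widetilde\mP_{k\theta}$.  In regime $(k,l,\theta)$
  with $l\ne k$, draw $U$ from its marginal under
  $\widetilde\mP_{k\theta}$, draw $V$ from $q_{l\theta}(U,\cdot)$, and
  draw $\omega\sim\mP_k$ independently.  This description of the law of
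  $(U,V)$ is also correct when $l=k$.  In every regime set
  \[
    F=\one\{U\in H_{k\theta},\ V\notin H_{k\theta}\},\qquad
    D=\one\{U\notin H_{k\theta}\}.
  \]
  Write $W=(U,V,F)$, and define $X^\circ$ from $X$ and $D$ as before.
  All these variables are standard.

  We claim that, in regime $(k,l,\theta)$,
  \begin{equation}
    \label{eq:D}
    D=(1-F)\,\one\{U\notin H_{l\theta}\}\quad\text{a.s.}
  \end{equation}
  Off $H_{k\theta}$ the law of $U$ is absolutely continuous with respect
  to $\nu$, so there $U\notin H_{l\theta}$ almost surely, and both sides
  are $1$.  If $U\in H_{k\theta}\cap H_{l\theta}$, both sides are $0$.
  If $U\in H_{k\theta}\setminus H_{l\theta}$, then \eqref{eq:ac} for
  $q_{l\theta}$ shows that $V\notin H_{k\theta}$ almost surely.  Thus
  $F=1$, and again both sides are $0$.

  \smallskip\noindent\emph{The first exchange.}
  The construction and \eqref{eq:D} make the following statements true:
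  \begin{gather*}
    \ind{U}{L}{(K,\Theta)},\qquad \ind{V}{K}{(U,L,\Theta)},\qquad
    \ind{F}{L}{(U,V,K,\Theta)},\\
    \ind{D}{L}{(W,K,\Theta)},\qquad \ind{D}{K}{(W,L,\Theta)}.
  \end{gather*}
  The premiss $K\cip(L,\Theta)$ gives $\ind{K}{L}{\Theta}$, so
  Lemma~\ref{lem:exchange} derives $\ind{D}{\Sigma'}{(W,\Theta)}$.
  Within a regime $D$ is a function of $W$, so
  $\ind{D}{Z}{(W,\Sigma')}$ is true.  By P5 we obtain
  $\ind{D}{(Z,\Sigma')}{(W,\Theta)}$.

  Let $\Delta$ be the function of $(K,L)$ that equals a symbol $*$ when
  $K=L$, and $(K,L)$ otherwise.  By P4 and P3,
  $\ind{D}{\Sigma'}{(W,Z,\Theta,\Delta)}$.  Each fibre of
  $(\Theta,\Delta)$ is a singleton or has the form
  $\{(k,k,\theta):k\in\cS\}$.  On the latter, $(U,V)$ is generated from
  $Z$ by $\rho_\theta$, and $F=0$ almost surely by \eqref{eq:same}.
  Hence $\ind{W}{\Sigma'}{(Z,\Theta,\Delta)}$ is true, and
  \eqref{eq:elim} and P3 derive
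  \begin{equation}
    \label{eq:message}
    \ind{D}{(K,L)}{(Z,\Theta,\Delta)}.
  \end{equation}

  \smallskip\noindent\emph{The second exchange.}
  Apply Lemma~\ref{lem:exchange} with $a=(K,L)$, $b=\Theta$,
  $u=\Delta$, $m_1=Z$, $m_2=D$ and $x=X^\circ$.  Its hypothesis (i)
  follows from $\Theta\cip(K,L)$ by P4 and P1.  For (ii), use the true
  statement $\ind{Z}{\Theta}{(K,L)}$ and the derived statement
  \eqref{eq:message}.  For (iii), note that
  $D=\one\{Z\notin N_{k\theta}\}$ almost surely when $l=k$, while $D$ is
  independent of $\omega$ when $l\ne k$.  In both cases
  \[
    \mE\{h(X^\circ)\mid Z,D\}=Df_k(Z)+(1-D)h(\dagger),
  \]
  and when $l=k$ we may replace $f_k$ by $f_\theta$, as in
  \eqref{eq:two}.  So $\ind{X^\circ}{\Theta}{(Z,D,K,L)}$ and
  $\ind{X^\circ}{(K,L)}{(Z,D,\Theta,\Delta)}$ are true.

  We have derived $\ind{X^\circ}{\Sigma'}{(Z,D,\Delta)}$.  Since
  $\Delta\preceq\Phi'$, P4 gives \eqref{eq:almost} without $M$.  On
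  $\iota(\cS)$ we have $D=1$ almost surely, so the statements
  \eqref{eq:finish} are true with $M$ omitted.  The derivation ends as
  in Theorem~\ref{thm:general}.

  \smallskip\noindent\emph{General $\Phi$.}
  Add a fourth coordinate, with values $\phi\in\Phi(\cS)$.  Given
  $\phi$, read the first three coordinates through a fixed retraction of
  $\cS$ onto $\Phi^{-1}(\phi)$, and use the construction above for that
  fibre.  Put $\iota(\sigma)=(\sigma,\sigma,\sigma,\Phi(\sigma))$.  The
  fourth coordinate is a function of $\Phi'$, and the same derivation
  applies with this coordinate added to every third term.
\end{proof}

\section{A statement with no standard derivation}
\label{sec:none}

Let $\lambda$ be Lebesgue measure on $[0,1]$.  Let $\cS$ consist of
$\lambda$ and all Borel laws on $[0,1]$ that are singular to it.  In
regime $\sigma$, let
\begin{equation}
  \label{eq:model}
  Z\sim\sigma,\qquad X=\one\{\sigma\ne\lambda\}.
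\end{equation}
Any two regimes either give $X$ the same constant value or give $Z$
mutually singular laws.  Hence $\ind{X}{\Sigma}{Z}$ holds pairwise, and
is derivable.

\begin{theorem}
  \label{thm:none}
  In the model \eqref{eq:model}, the statement $\ind{X}{\Sigma}{Z}$ has
  no standard derivation, in any product enlargement.
\end{theorem}

The proof of Theorem~\ref{thm:tame} relied on singularity showing
itself twice, first in $U$ and then afresh in $V$.  Given finitely many
standard variables, we shall find a singular law for which this never
happens.  Below, a subscript on a measure denotes the law of a variable,
and $\alpha\otimes\kappa$ is the joint measure formed from a measure
$\alpha$ and a kernel $\kappa$.

\begin{lemma}
  \label{lem:thin}
  Let $\mP$ be a probability measure on a standard Borel space, $N$ a
  $\mP$-null Borel set, and $Z$ a variable with law $\lambda$.  For
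  $i=1,\ldots,r$, let $A_i,B_i$ be standard variables, and $\kappa_i$
  any conditional distribution of $B_i$ given $A_i$.  There is a
  probability measure $\mQ$, with $\mQ(N)=0$ and $\mQ_Z$ singular to
  $\lambda$, such that for each $i$
  \begin{equation}
    \label{eq:alt}
    \mQ_{A_i}\ll\mP_{A_i}\qquad\text{or}\qquad
    \mQ_{(A_i,B_i)}\ll\mQ_{A_i}\otimes\kappa_i .
  \end{equation}
\end{lemma}

\begin{proof}
  See Appendix~\ref{app}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:none}]
  Suppose a standard derivation exists.  It involves finitely many
  stochastic variables, and finitely many functional relations between
  them.  Replace $\Omega'$ by the Borel subset of the product of their
  range spaces on which those relations hold, with the image laws.  We
  may thus assume that $\Omega'$ is standard Borel.  Put
  $s_0=\iota(\lambda)$ and $\mP=\mP'_{s_0}$, and write $\hat x$ for the
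  stochastic part of a pair $x$.

  \smallskip\noindent\emph{Choice of a singular regime.}
  Let $\ind{x}{y}{z}$ be a statement of the derivation.  By
  Lemma~\ref{lem:box} for the box $\{s_0\}$, the conditional
  distribution of $\hat x$ given $(\hat y,\hat z)$ under $\mP$ is given
  by a kernel $\kappa$ that depends on $\hat z$ alone.  If the statement
  is a premiss of type (i), choose $\kappa$ to serve in every regime of
  the fibre containing $s_0$.  To do this, code $\hat x$ as a real
  variable and take common versions for the events $\{\hat x\le t\}$,
  $t$ rational.  They define a distribution function outside a
  measurable set that is null in every regime of the fibre, and on that
  set we use any fixed law.

  Apply Lemma~\ref{lem:thin} with $N=\{X=1\}$ and with one triple
  $A_i=(\hat y,\hat z)$, $B_i=\hat x$, $\kappa_i=\kappa$ for each
  statement.  The resulting law $\mQ_Z$ belongs to $\cS$.  Put
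  $s_1=\iota(\mQ_Z)$, and take a box $\cR$ containing $s_0$ and $s_1$.
  On $\Omega'\times\cR$ consider
  \[
    \sP=\mP_\cR,\qquad \sQ=\mQ\otimes\delta_{s_0}.
  \]
  Call a pair $x$ \emph{good} if $\sQ_x\ll\sP_x$.  If $x$ is good and
  $w\preceq x$, then $w$ is good.  Since
  $\mP\otimes\delta_{s_0}\ll\sP$, the first alternative in
  \eqref{eq:alt} makes $(y,z)$ good.  So for each statement
  $\ind{x}{y}{z}$ of the derivation,
  \begin{equation}
    \label{eq:star}
    (y,z)\text{ not good}\quad\Longrightarrow\quad
    \sQ_{(y,z,x)}\ll\sQ_{(y,z)}\otimes\kappa .
  \end{equation}
  Here $\kappa$ generates the whole of $x$ from $z$, by giving the
  decision part of $x$ its value at $s_0$.

  \smallskip\noindent\emph{An invariant.}
  We prove by induction that every statement $\ind{x}{y}{z}$ of the
  derivation satisfies
  \begin{equation}
    \label{eq:inv}
    z\text{ good}\quad\Longrightarrow\quad
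    (x,z)\text{ good or }(y,z)\text{ good}.
  \end{equation}

  \noindent Premisses.  Decision variables are good, which covers type
  (ii).  For type (i), let $z$ be good and $(y,z)$ not.  By
  \eqref{eq:star}, $\sQ_{(z,x)}\ll\sQ_z\otimes\kappa\ll
  \sP_z\otimes\kappa$.  Now $\sQ$ is carried by the fibre containing
  $s_0$, and on that fibre $\sP_z\otimes\kappa$ equals $\sP_{(z,x)}$, by
  the choice of $\kappa$.  So $(x,z)$ is good.

  \noindent P1, P2, P3.  The first two are immediate, and the third
  holds because a function of a good pair is good.

  \noindent P5.  Let $z$ be good and $(x,z)$ not.  By \eqref{eq:inv} for
  $\ind{x}{y}{z}$, the pair $(y,z)$ is good.  As $(x,y,z)$ is not good,
  \eqref{eq:inv} for $\ind{x}{w}{(y,z)}$ shows that $(w,y,z)$ is good.

  \noindent P4.  Suppose $\ind{x}{y}{(z,w)}$ is inferred from
  $\ind{x}{y}{z}$, with $w\preceq y$.  Let $(z,w)$ be good and $(y,z)$
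  not.  We must show that $(z,w,x)$ is good.  Since $z$ is good, so is
  $(z,x)$, by induction.  Taking images in \eqref{eq:star} gives
  \begin{equation}
    \label{eq:wu}
    \sQ_{(z,w,x)}\ll\sQ_{(z,w)}\otimes\kappa\ll\sP_{(z,w)}\otimes\kappa .
  \end{equation}
  By the Lebesgue decomposition, there are a $\sP_{(z,x)}$-null set
  $\Gamma$ and a measurable function $g$ such that
  $\one_{\Gamma^c}\cdot(\sP_z\otimes\kappa)=g\cdot\sP_{(z,x)}$.  Adjoin
  $w$ to both sides, using its conditional distribution given $z$ under
  $\sP$.  By Lemma~\ref{lem:box}, $x$ and $w$ are independent given $z$
  under $\sP$, so the result is
  \[
    \one_{\Gamma^c}\cdot(\sP_{(z,w)}\otimes\kappa)=g\cdot\sP_{(z,w,x)} .
  \]
  Since $(z,x)$ is good, $\sQ_{(z,x)}(\Gamma)=0$.  With \eqref{eq:wu},
  this shows that $(z,w,x)$ is good.

  \smallskip\noindent\emph{The contradiction.}
  The last statement of the derivation is
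  $\ind{X}{\Sigma'}{(Z,\Phi')}$, where $\iota(\cS)$ is a fibre of
  $\Phi'$.  The pair $(Z,\Phi')$ is good, because its law under $\sQ$ is
  its law in regime $s_1$.  Let $C$ be a $\lambda$-null Borel set
  carrying $\mQ_Z$.  The events
  \[
    \{Z\in C,\ \Sigma'=s_0\}\qquad\text{and}\qquad
    \{X=0,\ Z\in C,\ \Phi'=\Phi'(s_0)\}
  \]
  have probability $1$ under $\sQ$ and, by \eqref{eq:model},
  probability $0$ under $\sP$.  So neither $(Z,\Sigma')$ nor
  $(X,Z,\Phi')$ is good, contrary to \eqref{eq:inv}.
\end{proof}

\section{Applications in causal inference}
\label{sec:app}

We revisit Examples~8.1 and~8.2 of CD, now with continuous treatments.

\begin{example}[Ignorability]
  \label{ex:dose}
  Let $T$ and $Y$ be real, and $\cS=\{\emptyset\}\cup\mR$.  In regime
  $t\in\mR$ we have $T=t$, and in the observational regime $\emptyset$
  the law of $T$ has no atoms.  The laws of $T$ are mutually singular,
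  so $\ind{Y}{\Sigma}{T}$ holds pairwise.  They are also tame.  For
  $\theta=t$, take $G_n=\mR\setminus\{t\}$.  For $\theta=\emptyset$,
  divide $\mR$ into $n$ intervals of equal observational probability,
  and for $k=t$ let $G_n$ be the one containing $t$.  By
  Theorem~\ref{thm:tame}, ignorability has a standard derivation in
  \emph{every} such model.

  It can of course be false.  Let $Y$ be standard normal in all regimes,
  with $T=Y$ in regime $\emptyset$.  The interventional regimes force a
  common version of $\mE\{h(Y)\mid T\}$ to be constant, whereas the
  observational regime forces it to equal $h(T)$ almost surely.
\end{example}

\begin{example}[Dynamic treatment strategies]
  Let $L_1,A_1,\ldots,L_n,A_n,L_{n+1}$ be alternating observations and
  actions, with values in Euclidean spaces.  The regimes are $\emptyset$
  and a set $\cS^*$ of strategies.  Simple stability at stage $i$ is the
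  statement
  \begin{equation}
    \label{eq:stab}
    \ind{L_i}{\Sigma}{(L_1,A_1,\ldots,L_{i-1},A_{i-1})}.
  \end{equation}
  Fix $i\ge2$, and suppose that \eqref{eq:stab} is true within $\cS^*$.
  Suppose also that each strategy sets $A_1$ to a measurable function of
  $L_1$, while observationally the law of $A_1$ given $L_1$ has no
  atoms.  The observational law of the history is then singular to its
  law under each strategy.  So \eqref{eq:stab} holds pairwise over all
  regimes, and is derivable whatever the confounding.  If the laws of
  the history are piecewise smooth, it has a standard derivation.
\end{example}

\section{Discussion}
\label{sec:disc}

For statements about standard variables we have found that
\[
  \text{true}\ \Longrightarrow\ \text{has a standard derivation}\
  \Longrightarrow\ \text{derivable}\ \Longleftrightarrow\
  \text{holds pairwise}.
\]
The first implication is strict by Example~\ref{ex:dose}.  The second is
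strict by Theorem~\ref{thm:none}, but reverses for tame families.

These results measure the cost of removing the restrictions in
Theorem~7.1 of CD.  The proof of Lemma~\ref{lem:exchange} passes through
$\ind{x}{a}{u_n}$, a statement from which one decision variable has been
discarded.  Once the full calculus is admitted, on general spaces or for
tame families, nothing remains of the distinction between a version
common to all regimes and a version common to each pair.  This does not
affect conclusions read by $d$-separation from a single Bayesian network
with input nodes and standard variables, which \citet{for21} justifies
by asymmetric rules.

The constructions in Theorems~\ref{thm:general} and~\ref{thm:tame}
remain available if further premisses or rules are allowed.  The
converse implications, and Theorem~\ref{thm:none}, are proved for the
premisses of Definition~\ref{def:derivable}.  Like CD, we require no
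measurability in the regime.  We do not have a necessary and sufficient
condition for the existence of a standard derivation.

\appendix
\section{Appendix}
\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
  A patch of dimension $j$ is $\cH^{j'}$-null for $j'>j$.  It meets
  $O(2^{nj})$ dyadic cubes of side $2^{-n}$, and its intersection with
  each has $\cH^j$-measure $O(2^{-nj})$, uniformly over the cubes.

  Fix $\theta$ and a representation of $\mu_\theta$.  Take the union of
  its patches of dimension $j$, and remove those of smaller dimension.
  On what remains, $\mu_\theta$ has a density with respect to $\cH^j$.
  Subdividing by patches and by values of this density, we obtain a
  Borel partition $E_0,E_1,\ldots$ of $\mR^d$ with $\mu_\theta(E_0)=0$,
  such that for $i\ge1$ the set $E_i$ lies in a patch of dimension
  $j_i$, and $\mu_\theta$ has a positive bounded $\cH^{j_i}$-density on
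  $E_i$.  Let $\cG_n$ be generated by $E_0,\ldots,E_n$ and the half-open
  dyadic cubes of side $2^{-n}$ in $[-n,n)^d$.

  Write $\mu_k=\sum_p\beta_p$, where $\beta_p$ has a density on a patch
  $\Pi_p$ of dimension $d_p$.  If $d_p>j_i$ then $\beta_p(E_i)=0$, and
  if $d_p=j_i$ then $\beta_p\ll\mu_\theta$ on $E_i$.  So we may use
  \[
    N_{k\theta}=E_0\cup\bigcup_{i,p:\ d_p<j_i}(E_i\cap\Pi_p).
  \]
  For each pair $(i,p)$ in this union, let $G_n^{ip}$ be the part of
  $E_i$ covered by the cubes of side $2^{-n}$ that meet $\Pi_p$.  It
  contains $E_i\cap\Pi_p$, belongs to $\cG_n$ for large $n$, and has
  $\mu_\theta$-measure $O(2^{-n})$.  Let $G_n$ be the union of $E_0$ and
  the sets $G_n^{ip}$ with $i,p\le r(n)$, where $r(n)\ge0$ tends to
  infinity slowly enough that $G_n\in\cG_n$ and
  $\mu_\theta(G_n)\le1/n$.  Each point of $N_{k\theta}$ lies in $G_n$
  for all large $n$, so $\mu_k(N_{k\theta}\setminus G_n)\to0$.
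\end{proof}

The next proof uses a randomised form of the transformation of
\citet{ros52}.  Its use of rapidly growing blocks to describe null sets
is in the spirit of \citet{bar88}.

\begin{proof}[Proof of Lemma~\ref{lem:split}]
  Fix $\theta$.  We may assume that the $\cG_n$ increase.  Let $\cF_0$
  be trivial and $n_0=0$.  Given $\cF_{j-1}$, let $c_{j-1}$ be the least
  positive $\mu_\theta$-mass of its atoms, choose $n_j>n_{j-1}$ with
  $n_jc_{j-1}\ge2^j$, and put $\cF_j=\cG_{n_j}$.  For each atom $a$ of
  $\cF_{j-1}$ of positive mass, divide $[0,1)$ into intervals $I_{j,b}$
  of length $\mu_\theta(b)/\mu_\theta(a)$, one for each atom
  $b\subseteq a$ of $\cF_j$ of positive mass.

  Given $z$, draw $\xi_1,\xi_2,\ldots$ independently as follows.  If the
  atom $b$ of $\cF_j$ containing $z$ has positive mass, let $\xi_j$ be
  uniform on $I_{j,b}$; otherwise let $\xi_j=1$.  Let
  $\rho_\theta(z,\cdot)$ be the law of
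  \[
    U=(\xi_1,\xi_3,\ldots),\qquad V=(\xi_2,\xi_4,\ldots).
  \]
  Suppose $Z\sim\mu_\theta$.  The law of $(\xi_1,\ldots,\xi_{j-1})$
  given $Z$ depends only on the atom $a$ of $\cF_{j-1}$ containing $Z$.
  Given these variables and $a$, the next atom is therefore $b$ with
  probability $\mu_\theta(b)/\mu_\theta(a)$, and $\xi_j$ is uniform on
  $[0,1)$.  This proves (i).

  Given $k$, take the sets $G_n$ supplied by tameness.  Let $J_j$ be the
  union of $\{1\}$ and the intervals $I_{j,b}$ with
  $b\subseteq G_{n_j}$.  Then
  $\lambda(J_j)\le\mu_\theta(G_{n_j})/c_{j-1}\le2^{-j}$, and
  $z\in G_{n_j}$ forces $\xi_j\in J_j$.  Put
  \[
    H_{k\theta}=\{u\in\cU: u_i\in J_{2i-1}\cup J_{2i}
    \text{ for infinitely many }i\}.
  \]
  This set is $\nu$-null by the Borel--Cantelli lemma.  By Fatou's
  lemma, $\mu_k$-almost every $z\in N_{k\theta}$ lies in $G_{n_j}$ for
  infinitely many odd $j$ and for infinitely many even $j$.  This proves
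  (ii).
\end{proof}

The last proof uses a random choice of signs that is familiar from the
theory of narrow operators \citep{pp90}.

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
  We may suppose that each $A_i$ takes values in $[0,1]$.  Let
  $p_i(a,\cdot)$ be a conditional distribution of $Z$ given $A_i=a$, and
  let $E_i$ be the event $\{p_i(A_i,\{Z\})>0\}$.  Choose
  $J\subseteq\{1,\ldots,r\}$ such that
  \[
    E=N^c\cap\bigcap_{i\in J}E_i\cap\bigcap_{i\notin J}E_i^c
  \]
  has positive probability.  Let $\mP^z$ be a conditional distribution
  given $Z=z$.  We shall obtain $\mQ$ by normalising
  \begin{equation}
    \label{eq:Q}
    \int\mP^z(\,\cdot\cap E)\,\mu(dz)
  \end{equation}
  for a suitable finite singular measure $\mu$.

  \smallskip\noindent\emph{Indices in $J$.}
  Fix $i\in J$ and omit the subscript from $A_i,B_i,p_i,\kappa_i$.  Let
  $\gamma(a,z,\cdot)$ be a conditional distribution of $B$ given
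  $(A,Z)=(a,z)$.  For $a$ outside a $\mP_A$-null set,
  $\kappa(a,\cdot)=\int\gamma(a,z,\cdot)\,p(a,dz)$.  For such $a$,
  \[
    p(a,\{z\})>0\quad\Longrightarrow\quad
    \gamma(a,z,\cdot)\ll\kappa(a,\cdot).
  \]
  For $\lambda$-almost every $z$, the following hold under $\mP^z$:
  $Z=z$ almost surely, $A$ almost surely avoids the exceptional set, and
  $\gamma(A,z,\cdot)$ is a conditional distribution of $B$ given $A$.
  Since $E\subseteq E_i$, for these $z$ we have
  \begin{equation}
    \label{eq:seeing}
    \{\mP^z(\,\cdot\cap E)\}_{(A,B)}\ll\mP^z_A\otimes\kappa .
  \end{equation}
  If $\mu$ is carried by such $z$, integration gives
  $\mQ_{(A,B)}\ll\alpha\otimes\kappa$, where
  $\alpha=\int\mP^z_A\,\mu(dz)$.  Now $\mQ_A$ is carried by
  $\{d\mQ_A/d\alpha>0\}$, and on that set $\alpha\ll\mQ_A$.  Hence
  $\mQ_{(A,B)}\ll\mQ_A\otimes\kappa$, the second alternative in
  \eqref{eq:alt}.

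  \smallskip\noindent\emph{Indices outside $J$.}
  For $i\notin J$, let $\tau_i(a,\cdot)$ be the atomless part of
  $p_i(a,\cdot)$, and let $T_i(z,\cdot)$ be the law of $A_i$ under
  $\mP^z(\,\cdot\cap E_i^c)$.  Write
  $\mu T_i=\int T_i(z,\cdot)\,\mu(dz)$.  As $E\subseteq E_i^c$, the
  first alternative in \eqref{eq:alt} will follow from
  $\mu T_i\ll\mP_{A_i}$.  For bounded measurable $g$, conditioning on
  $A_i$ shows that $(g\lambda)T_i$ has density
  $(\tau_ig)(a)=\int g(z)\,\tau_i(a,dz)$ with respect to $\mP_{A_i}$.

  \smallskip\noindent\emph{Construction of $\mu$.}
  By Lusin's theorem there is a compact set $C_0\subseteq[0,1]$, with
  $c=\lambda(C_0)>0$, on which $z\mapsto T_i(z,\cdot)$ is weakly
  continuous for each $i\notin J$, and such that every $z\in C_0$
  satisfies $\mP^z(Z=z)=1$, $\mP^z(E)>0$, and \eqref{eq:seeing} for each
  $i\in J$.  We construct compact sets
  $C_0\supseteq C_1\supseteq\cdots$ for which the functions
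  $g_n=2^n\one_{C_n}$ satisfy
  \begin{equation}
    \label{eq:halve}
    \Bigl|\int(g_{n+1}-g_n)\,d\lambda\Bigr|
    +\sum_{i\notin J}\|\tau_i(g_{n+1}-g_n)\|_{L^2(\mP_{A_i})}
    \le c\,2^{-n-2}.
  \end{equation}
  Given $C_n$, divide $[0,1]$ into $m$ closed intervals
  $I_1,\ldots,I_m$ of equal length.  Retain each independently with
  probability $1/2$, and let $C_{n+1}$ be the part of $C_n$ in the
  retained intervals.  Away from the endpoints,
  $g_{n+1}-g_n=\sum_t\varepsilon_tg_n\one_{I_t}$ with independent fair
  signs $\varepsilon_t$.  For any atomless measure $\tau$ of mass at
  most $1$, the mean square of $\int(g_{n+1}-g_n)\,d\tau$ is therefore
  at most $4^n\max_t\tau(I_t)$, which tends to $0$ as $m\to\infty$.
  Apply this to $\lambda$ and to each $\tau_i(a,\cdot)$, and integrate
  over $a$ by bounded convergence.  For large $m$, some choice of
  intervals satisfies \eqref{eq:halve}.

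  By \eqref{eq:halve}, each $g_n\lambda$ has mass between $c/2$ and
  $3c/2$.  Let $\mu$ be a weak limit of a subsequence.  It is nonzero,
  and is carried by the compact set $\bigcap_nC_n$, which is
  $\lambda$-null because $\lambda(C_n)\le2^{-n}\cdot3c/2$.  For
  $i\notin J$, continuity on $C_0$ gives $(g_n\lambda)T_i\to\mu T_i$
  weakly along the subsequence.  By \eqref{eq:halve}, the densities
  $\tau_ig_n$ converge in $L^2(\mP_{A_i})$.  Thus
  $\mu T_i\ll\mP_{A_i}$.

  Finally, by the choice of $C_0$, the measure \eqref{eq:Q} is nonzero
  and its normalisation $\mQ$ satisfies $\mQ_Z\ll\mu$.  So $\mQ_Z$ is
  singular to $\lambda$, and $\mQ(N)=0$ because $E\subseteq N^c$.
\end{proof}

\end{document}
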